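\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\br}[1]{\left[#1\right]}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\VES}{V^{\mathrm{ES}}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\Wsym}{W^{\mathrm{sym}}}
\newcommand{\Wseq}{W^{\mathrm{seq}}}
\newcommand{\ps}{\hat p_S}

\title{Sharp One-Sided Efron-Stein PAC-Bayesian Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

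\begin{document}
\maketitle

\begin{abstract}
Kuzborskij and Szepesv\'ari showed that any function of independent random variables is subgaussian relative to a semi-empirical Efron-Stein variance proxy. Their proxy counts perturbations of both signs, depends on the order of the sample, and has mean at least twice the variance. We prove a self-normalized inequality whose proxy is one-sided, does not depend on the order, and has mean exactly equal to the variance. It is bounded both by their proxy averaged over orders and by the one-sided Efron-Stein estimate of the entropy method averaged over partial resampling. As a result, the same inequality sharpens the exponential Efron-Stein inequality of Boucheron, Lugosi and Massart and yields PAC-Bayesian bounds for unbounded nonlinear statistics. We show that the proxy cannot be decreased, that the amount of resampling is of the optimal order, and that the proxies in the martingale inequalities of Bercu-Touati and Delyon can be larger by an arbitrary factor.
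\end{abstract}

\section{Introduction}
Let $S=(X_1,\dots,X_n)$ have independent components and take values in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_n$. Given a measurable $f:\mathcal Z\to\mathbb R$, we want to control large positive values of
\[
\Delta=f(S)-\E[f(S)]~.
\]
Let $S'=(X_1',\dots,X_n')$ be an independent copy of $S$, and let $S^{(k)}$ be $S$ with $X_k'$ substituted for $X_k$. There are two standard ways to control $\Delta$ through the differences $f(S)-f(S^{(k)})$, and they have different strengths.

The \emph{entropy method} works with the one-sided Efron-Stein (ES) estimate
\[
\VES=\sum_{k=1}^n\E\br{(f(S)-f(S^{(k)}))_+^2\,\middle|\,S}~.
\]
The exponential ES inequality of \citet{blm03} can be written as
\begin{equation}\label{eq:blm}
\ln\E e^{\lambda\Delta}\le\frac{r}{1-r}\,\ln\E e^{s\VES}~,\qquad \lambda,s>0,\quad r=\lambda^2/s<1~.
\end{equation}
The positive part is what makes \eqref{eq:blm} effective for suprema, convex functions and eigenvalues. On the other hand, the inequality says nothing unless $\VES$ has an exponential moment, and it does not adapt to the observed sample.

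The \emph{martingale method} gives self-normalized inequalities
\begin{equation}\label{eq:canon}
\E\exp\pr{\lambda\Delta-\frac{\lambda^2}{2}B}\le1~,\qquad\lambda\ge0~,
\end{equation}
where the variance proxy $B$ is random and needs no exponential moment. \citet{ks19} proved \eqref{eq:canon}, for both signs of $\lambda$, with $B$ equal to
\[
V=\sum_{k=1}^n\E\br{(f(S)-f(S^{(k)}))^2\,\middle|\,X_1,\dots,X_k}~,
\]
and derived their concentration and PAC-Bayesian theorems from this fact. Smaller proxies come from the increments $D_k$ of the Doob martingale of $f(S)$. Write $[M]=\sum_kD_k^2$ and $\langle M\rangle=\sum_k\E[D_k^2\mid X_1,\dots,X_{k-1}]$, and attach a subscript $+$ or $-$ when $D_k$ is replaced by its positive or negative part. Then \eqref{eq:canon} holds with each of
\begin{equation}\label{eq:mart}
[M]+\langle M\rangle~,\qquad \tfrac13[M]+\tfrac23\langle M\rangle~,\qquad [M]_++\langle M\rangle_-~.
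\end{equation}
The first choice is due to \citet{bt08} and the other two to \citet{delyon09}. Such inequalities underlie the later PAC-Bayesian bounds of \citet{hg23} and \citet{cwr23}.

None of these proxies retains the strength of the entropy method: each can be arbitrarily large for functions with $\VES\le1$, even after averaging over all orders of the sample. One might hope to normalize by $\VES$ itself, or by $\VES+\E\VES$, but the resulting tail bound is false for every choice of constants. Both claims are proved below. The purpose of this paper is to give an inequality that has the advantages of both methods.

\subsection{Our Contribution}
\paragraph{One-sided Semi-empirical Efron-Stein Inequalities.}
Draw $\rho$ uniformly from $[0,1]$. Form $\tilde S$ by keeping each $X_k$ with probability $\rho$ and replacing it by $X_k'$ otherwise, independently over $k$. Define the \emph{resampled ES estimate}
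\[
\Vbar=\E\br{\VES(\tilde S)\,\middle|\,S}~.
\]
In its simplest form, our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:intro}
\E\exp\pr{\lambda\Delta-\frac{\lambda^2}{2}\Vbar}\le1~,\qquad\lambda\ge0~.
\end{equation}
Since $\E\Vbar=\E\VES$, the limit $\lambda\to0$ gives back the Efron-Stein inequality $\Var(f(S))\le\E\VES$ with its sharp constant.

The theorem holds with a smaller proxy $\Wsym$, which does not depend on the order of the sample and satisfies
\[
\E\Wsym=\Var(f(S))~,\qquad \Wsym\le\Vbar~,\qquad \Wsym\le\text{the average of $V$ over all orders}~.
\]
For comparison, $\E V=2\E\VES\ge2\Var(f(S))$. An easier case of the proof gives a fixed-order proxy $\Wseq\le V$, also with mean $\Var(f(S))$, so the theorem contains the inequality of \citet{ks19}. With $W$ equal to either proxy, we obtain for instance
\[
\P\pr{\Delta\le\sqrt{3\,(W+\Var(f(S)))\,x}}\ge1-2^{1/3}e^{-x}~,\qquad x>0~,
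\]
where \citet{ks19} have the radius $\sqrt{4(V+\E V)x}$.

Propositions~\ref{prop:opt} and~\ref{prop:sep} describe how tight this is. No smaller proxy satisfies \eqref{eq:canon}. The uniform law of $\rho$ cannot be replaced by one whose density tends to zero at the origin, even at the price of constants. Finally, $V$ and all the proxies in \eqref{eq:mart} can exceed $\Wsym$ by an arbitrary factor. We do not claim that $\Wsym$ is pointwise below Delyon's two proxies: they also have mean $\Var(f(S))$, so nothing smaller than them is valid. It is, however, at most three times the average over orders of $\frac13[M]+\frac23\langle M\rangle$.

\paragraph{PAC-Bayesian One-sided Inequalities.}
Consider a class $(f_\theta)_{\theta\in\Theta}$ and a prior $p^0$ on $\Theta$. Let $\Delta_q$ and $W_q$ be the deviation and the proxy of $f_\theta$, averaged over $\theta\sim q$. Theorem~\ref{thm:pb} states that for $x,y>0$, with probability at least $1-e^{-x}$, all posteriors $q$ satisfy
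\[
\Delta_q\le\sqrt{2(W_q+y)\pr{\KL(q\,\|\,p^0)+x+\tfrac12\ln(1+W_q/y)}}~.
\]
It also gives a version without the logarithm. To apply it, a bound on the one-sided estimate $\VES$ is enough, and this bound may be random and heavy-tailed.

\subsection{Applications}
\paragraph{The exponential Efron-Stein inequality.}
We show in Corollary~\ref{cor:es} that
\[
\ln\E e^{\lambda\Delta}\le\pr{1-\sqrt{1-r}}\ln\E e^{s\VES}~,\qquad r=\lambda^2/s\le1~.
\]
The coefficient is less than half of the one in \eqref{eq:blm}, is asymptotically optimal as $r\to0$, and stays bounded up to $r=1$. At this endpoint we get $\E e^{\Delta}\le\E e^{\VES}$ on every product space, the analogue of the Gaussian inequality $\E e^{f-\E f}\le\E e^{|\nabla f|^2}$ of \citet{bg99}.

\paragraph{Generalization bounds for partly randomized predictors.}
Suppose a predictor has a randomized component $\theta$, such as a feature map, and a component $t$ that is fitted without randomization. The relevant statistic is then the largest generalization gap over $t$, which is nonlinear in $S$. For unbounded nonnegative losses, Corollary~\ref{cor:gen} bounds its deviation by the second moment of the loss at the maximizer for $\tilde S$. The variance term involves neither an envelope of the loss class nor a supremum over $t$.

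\subsection{Proof Ideas}
By duality, \eqref{eq:canon} is a statement about the mean of $\Delta$ under a change of measure. As in the transportation method \citep{marton96,bg99}, we split this mean and the relative entropy into $n$ increments and compare them. We reveal the coordinates in a random order, a device used for covariance identities by \citet{chatterjee08}. Specifically, $X_k$ is revealed at an independent uniform time $U_k$.

The main step is to let the proxy of an increment depend on the time at which it is revealed. At time $u$ we give weight $u$ to its observed one-sided variation and weight $1-u$ to its conditional variance. These are exactly the probabilities with which $\tilde S$ keeps and resamples $X_k$ when $\rho=u$, which is why the sum is bounded by $\Vbar$.

This choice rules out the usual supermartingale argument. At $u=0$, the one-step inequality would say that every centered variable is subgaussian with its own variance. Instead, we bound the cost of a step by a divergence that depends on $u$ (Lemma~\ref{lem:cov}). For early steps this divergence can exceed the entropy increment. We then show that later steps make up for the excess (Lemma~\ref{lem:time}), because divergences grow as more coordinates are revealed.

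\subsection{Additional Related Work}
\citet{howard20} survey self-normalized martingale inequalities, and \citet{bt19} study other weightings of $[M]$ and $\langle M\rangle$. Order dependence can always be removed from such inequalities by averaging over permutations and applying Jensen's inequality; see \citet{freidling26} for a recent instance. Proposition~\ref{prop:sep} shows that this does not give \eqref{eq:intro}.

For suprema of empirical processes, \citet{panchenko03} obtained self-normalized bounds by symmetrization, and \citet{samson07} obtained optimal deviation inequalities by infimum convolution. \citet{maurer06} proved the tail bound $e^{-t^2/(2c)}$ when a larger version of $\VES$, with the worst case over $X_k'$ in place of the average, is bounded by $c$. Integrating along the resampling semigroup is in the spirit of \citet{ov00}.

The passage from \eqref{eq:canon} to tail bounds is not new. It is the method of mixtures \citep{pena09}, combined with a change of measure as in \citet{ks19}. A form that is uniform over posteriors, with the proxy $V$, appears in \citet{flynn23}. The H\"older argument that removes the logarithm is in the style of \citet{pp09} and \citet{bt19}.

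\paragraph{Organization.}
Section~\ref{sec:conc} states the main theorem and proves the exponential inequality, except for a scalar lemma that is deferred to Appendix~\ref{app:conc}. Section~\ref{sec:pb} derives the tail bounds and their PAC-Bayesian form. Appendix~\ref{app:appl} treats the applications and Appendix~\ref{app:other} the optimality statements.

\section{Preliminaries}
We write $s_+=\max\{s,0\}$, $s_-=(-s)_+$, $[k]=\{1,\dots,k\}$ and $A+k=A\cup\{k\}$. We identify a function $h$ on $\mathcal Z$ with the random variable $h(S)$. For $A\subseteq[n]$, let $X_A=(X_j)_{j\in A}$ and let $h_A=\E[h\mid X_A]$ be obtained by integrating out the other coordinates. Let $T_\rho h$ be the average of $h_A$ over a random set $A$ that contains each index independently with probability $\rho$. Thus
\[
\Vbar=\int_0^1T_\rho\VES\diff\rho~.
\]

A \emph{test density} is a function $h$ with $\E h=1$ that is bounded above and below by positive constants. Its entropy is $\Ent(h)=\E[h\ln h]$. We use the Donsker-Varadhan inequality $\int F\diff q\le\KL(q\,\|\,p)+\ln\int e^F\diff p$ and the following standard converse.

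\begin{lemma}\label{lem:dual}
Let $Y$ be an integrable function of $S$. If $\E[hY]\le\Ent(h)$ for all test densities $h$, then $\E e^Y\le1$.
\end{lemma}
\begin{proof}
Applying the hypothesis to $(1-\varepsilon)h+\varepsilon$ and letting $\varepsilon\to0$ extends it to all bounded $h\ge0$ with mean one. For large $t$, take $h=e^Y\ind{Y\le t}/z_t$, where $z_t=\E[e^Y\ind{Y\le t}]>0$. Then $\ln z_t=\E[hY]-\Ent(h)\le0$. Now let $t\to\infty$.
\end{proof}

\section{One-Sided Semi-Empirical Concentration Inequalities}\label{sec:conc}
Assume that $\E[f(S)^2]<\infty$. For $k\notin A$, the effect of revealing $X_k$, or its copy, after $X_A$ is
\[
D_{k,A}=f_{A+k}(S)-f_A(S)~,\qquad D'_{k,A}=f_{A+k}(S^{(k)})-f_A(S)~.
\]
Given $X_A$, these two variables are centered, independent and identically distributed. Define the one-sided variation and the conditional variance
\[
v_{k,A}=\E\br{(D_{k,A}-D'_{k,A})_+^2\,\middle|\,S}~,\qquad\sigma^2_{k,A}=\E\br{D_{k,A}^2\,\middle|\,X_A}~.
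\]
Both are functions of $X_{A+k}$, and $\E[v_{k,A}\mid X_A]=\sigma^2_{k,A}$ by symmetry.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, independent of $(S,S')$, and let $A_k=\{j:U_j<U_k\}$. With $\E_U$ denoting expectation over these times only, our proxies are
\begin{equation}\label{eq:W}
\Wsym=\sum_{k=1}^n\E_U\br{U_k\,v_{k,A_k}+(1-U_k)\,\sigma^2_{k,A_k}}~,\qquad\Wseq=\sum_{k=1}^nv_{k,[k-1]}~.
\end{equation}

\begin{theorem}\label{thm:main}
Let $W$ be $\Wsym$ or $\Wseq$. For all $\lambda\ge0$,
\begin{equation}\label{eq:main}
\E\exp\pr{\lambda\Delta-\frac{\lambda^2}{2}W}\le1~.
\end{equation}
Consequently, for all $x,y>0$,
\begin{align*}
\P\pr{\Delta>\sqrt{2(W+y)\pr{x+\tfrac12\ln(1+W/y)}}}&\le e^{-x}~,\\
\P\pr{\Delta>\sqrt{3\,(W+\Var(f(S)))\,x}}&\le2^{1/3}e^{-x}~.
\end{align*}
\end{theorem}

The next proposition, proved in Appendix~\ref{app:conc}, relates $W$ to the proxies of the introduction.

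\begin{prop}\label{prop:compare}
The following statements hold.
\begin{enumerate}
\item[(a)] $\E\Wsym=\E\Wseq=\Var(f(S))$.
\item[(b)] $\Wseq\le[M]+\langle M\rangle\le V$, and $\Wsym$ is at most the average of $[M]+\langle M\rangle$ over the $n!$ orders of the coordinates.
\item[(c)] $\Wsym\le\Vbar$. In particular, if $\VES\le c$ almost surely, then $\Wsym\le c$ almost surely.
\end{enumerate}
\end{prop}

Part (c) gives \eqref{eq:intro}. Part (b), applied to $f$ and $-f$, gives Lemma~1 of \citet{ks19}. Both consequences extend to all integrable $f$. Indeed, clipping $f$ to $[-t,t]$ increases neither $\Vbar$ nor $V$, and Fatou's lemma applies as $t\to\infty$.

The following two propositions are proved in Appendix~\ref{app:other}.

\begin{prop}[Optimality]\label{prop:opt}\leavevmode
\begin{enumerate}
\item[(a)] If $B\ge0$ satisfies \eqref{eq:canon}, then $\E B\ge\Var(f(S))$. If in addition $B\le W$, then $B=W$ almost surely.
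\item[(b)] Let $\mu$ be a finite measure on $[0,1]$ with $\mu((0,\varepsilon])=o(\varepsilon)$ as $\varepsilon\to0$, and let $B_\mu=\int T_\rho\VES\mu(\diff\rho)$. There is no constant $C$ such that
\begin{equation}\label{eq:false}
\P\pr{\Delta>C\sqrt{B_\mu x}}\le Ce^{-x}
\end{equation}
holds for all $n$, all product distributions, all bounded $f$ and all $x>0$.
\end{enumerate}
\end{prop}

Part (b) covers $\mu=\delta_0+\delta_1$, for which $B_\mu=\E\VES+\VES$. In contrast, if $\mu$ is $\delta_0$ plus Lebesgue measure, Theorem~\ref{thm:main} gives \eqref{eq:false} with $C=\sqrt3$.

Each of $V$ and the proxies in \eqref{eq:mart} is at least $[M]_+/3$. To separate them from $\Wsym$, it is therefore enough to bound $[M]_+$ from below.

\begin{prop}[Separation]\label{prop:sep}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Let the $X_k$ be Bernoulli with mean $1/n$, let $N=\sum_kX_k$, and let $f=\sqrt N$. Then $\VES\le1$ and $\Wsym\le1$, while $[M]_+\ge\frac1{16}\ln(1+N/2)$ for every order of the coordinates.
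\item[(b)] There is a symmetric function of $n$ i.i.d.\ variables with $\Wsym\le5/4$ such that, in the natural order, $[M]_+\ge n/8$ with probability at least $(2n)^{-2n}$.
\item[(c)] For each $p\in(0,1)$ there is a function of one variable with $\Wsym\le1$ such that $V=(1-p)/p$ with probability at least $p$.
\end{enumerate}
\end{prop}

Thus, on an event of probability $e^{-x}$, the ratio to $\Wsym$ can be of order $x/\ln x$ for all the proxies in \eqref{eq:mart}, and of order $e^x$ for $V$.

\subsection{Proof of Theorem~\ref{thm:main}}
Here we prove \eqref{eq:main}. The tail bounds are derived from it in Section~\ref{sec:pb}. Replacing $f$ by $\lambda f$ multiplies $W$ by $\lambda^2$, so we may take $\lambda=1$. Since $W$ is integrable, Lemma~\ref{lem:dual} reduces the claim to
\begin{equation}\label{eq:goal}
\E[h\Delta]\le\tfrac12\E[hW]+\Ent(h)\qquad\text{for all test densities }h~.
\end{equation}
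For $t>0$ and $u\in[0,1]$, let
\[
\eta(t)=t\ln t-t+1~,\qquad\phi_u(t)=\frac{(t-1)^2}{1+u(t-1)_+}~.
\]
These functions are continuously differentiable and vanish at $t=1$ together with their derivatives. Moreover,
\begin{equation}\label{eq:second}
\eta''(t)=\frac1t~,\qquad\phi_u''(t)=\frac{2}{(1+u(t-1)_+)^3}~.
\end{equation}

\paragraph{One coordinate.}
We need the following scalar inequality, proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:scalar}
Let $Y,Y'$ be i.i.d.\ and centered, with values in a compact subset of $(-1,\infty)$. Then
\[
\E\frac{(Y-Y')_+^2}{1+Y}\le\E\frac{Y^2}{1+Y_+}~.
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $(D,g)$ and $(D',g')$ be i.i.d.\ pairs. Suppose that $D$ is centered with variance $\sigma^2<\infty$, and that $g$ has mean one and is bounded above and below by positive constants. For every $u\in[0,1]$,
\[
\E[gD]\le\tfrac12\E\br{g\pr{u(D-D')_+^2+(1-u)\sigma^2}}+\tfrac12\E\phi_u(g)~.
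\]
\end{lemma}
\begin{proof}
Put $w=1-u+ug>0$. By exchangeability of the two pairs and the inequality $ab\le\frac12wa^2+\frac12b^2/w$,
\begin{align*}
\E[gD]&=\tfrac12\E[(g-g')(D-D')]=\E[(g-g')(D-D')_+]\\
&\le\E[(g-g')_+(D-D')_+]\le\tfrac12\E[w(D-D')_+^2]+\tfrac12\E\frac{(g-g')_+^2}{w}~.
\end{align*}
The first term is the one in the statement, because $\E(D-D')_+^2=\sigma^2$ and $\E g=1$. For $u>0$, Lemma~\ref{lem:scalar} with $Y=u(g-1)$ gives $\E[(g-g')_+^2/w]\le\E\phi_u(g)$ after division by $u^2$. For $u=0$, both sides of this last inequality equal $\Var(g)$.
\end{proof}

\paragraph{Divergence increments.}
Fix a test density $h$. For $k\notin A$ and a continuous $\psi:(0,\infty)\to\mathbb R$, define
\[
I_k(\psi,A)=\E\br{h_A\,\psi(h_{A+k}/h_A)}~.
\]
This is linear in $\psi$, and
\begin{equation}\label{eq:chain}
I_k(\eta,A)=\Ent(h_{A+k})-\Ent(h_A)~.
\end{equation}
We also have the data processing inequality
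\begin{equation}\label{eq:mono}
I_k(\psi,A)\le I_k(\psi,J)\qquad\text{for convex $\psi$ and }A\subseteq J\subseteq[n]\setminus\{k\}~.
\end{equation}
Indeed, by independence, the conditional expectation of the pair $(h_{J+k},h_J)$ given $X_{A+k}$ is $(h_{A+k},h_A)$. The map $(a,b)\mapsto b\,\psi(a/b)$ is jointly convex, so \eqref{eq:mono} is Jensen's inequality.

Now apply Lemma~\ref{lem:cov} conditionally on $X_A$, with $D=D_{k,A}$ and $g=h_{A+k}/h_A$. Multiply by $h_A$ and take expectations. Since $D_{k,A}$, $v_{k,A}$ and $\sigma^2_{k,A}$ are functions of $X_{A+k}$, we may replace the factor $h_{A+k}$ by $h$, which gives
\begin{equation}\label{eq:step}
\E[hD_{k,A}]\le\tfrac12\E\br{h\pr{u\,v_{k,A}+(1-u)\sigma^2_{k,A}}}+\tfrac12I_k(\phi_u,A)~.
\end{equation}

By \eqref{eq:second} we have $\phi_1\le2\eta$. Summing \eqref{eq:step} over $k$ with $u=1$ and $A=[k-1]$, and telescoping by \eqref{eq:chain}, proves \eqref{eq:goal} for $\Wseq$.

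\paragraph{Averaging over the revealing time.}
For small $u$ the inequality $\phi_u\le2\eta$ fails. The following lemma replaces it.

\begin{lemma}\label{lem:time}
For every $k\in[n]$, we have $\E_UI_k(\phi_{U_k},A_k)\le2\E_UI_k(\eta,A_k)$.
\end{lemma}
\begin{proof}
For $r\in[0,1]$, let $\Psi_r=\int_r^1(2\eta-\phi_u)\diff u$. We first show that $\Psi_r$ is convex. For $t\le1$, \eqref{eq:second} gives $\phi_u''(t)=2\le2\eta''(t)$. For $t>1$, the quantity $\phi_u''(t)$ decreases in $u$, so
\[
\int_r^1\phi_u''(t)\diff u\le(1-r)\int_0^1\frac{2\diff u}{(1+u(t-1))^3}=(1-r)\frac{t+1}{t^2}\le(1-r)\,2\eta''(t)~.
\]
Hence $\Psi_r$ is convex. Since $\Psi_r(1)=\Psi_r'(1)=0$, it is also nonnegative.

Condition on $(U_j)_{j\ne k}$ and list these times as $r_1<\dots<r_{n-1}$. Put $r_0=0$ and $r_n=1$, and let $J_i$ be the set of indices of the $i$ smallest of these times. Then $A_k=J_i$ when $r_i<U_k<r_{i+1}$. Integrating over $U_k$ and summing by parts, with $\Psi_1=0$, we get
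\begin{align*}
\E_{U_k}I_k(2\eta-\phi_{U_k},A_k)
&=\sum_{i=0}^{n-1}I_k(\Psi_{r_i}-\Psi_{r_{i+1}},J_i)\\
&=I_k(\Psi_0,\emptyset)+\sum_{i=1}^{n-1}\big(I_k(\Psi_{r_i},J_i)-I_k(\Psi_{r_i},J_{i-1})\big)~.
\end{align*}
The first term is nonnegative because $\Psi_0\ge0$. The others are nonnegative by \eqref{eq:mono}.
\end{proof}

For almost every value of $(U_1,\dots,U_n)$, telescoping along the order of the times gives
\[
\sum_kD_{k,A_k}=\Delta~,\qquad\sum_kI_k(\eta,A_k)=\Ent(h)~.
\]
Use \eqref{eq:step} with $u=U_k$ and $A=A_k$, sum over $k$, and apply $\E_U$. By Lemma~\ref{lem:time},
\[
\E[h\Delta]\le\tfrac12\E[h\Wsym]+\tfrac12\sum_k\E_UI_k(\phi_{U_k},A_k)\le\tfrac12\E[h\Wsym]+\Ent(h)~.
\]
This is \eqref{eq:goal} for $\Wsym$. \qed

\section{PAC-Bayesian Bounds}\label{sec:pb}
Let $(\theta,s)\mapsto f_\theta(s)$ be jointly measurable on $\Theta\times\mathcal Z$, with every $f_\theta(S)$ square-integrable. Let $\Delta_\theta$ be the deviation of $f_\theta$ and let $W_\theta$ be its proxy, for either choice in \eqref{eq:W}. Fix a prior $p^0$ that does not depend on $S$, and write
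\[
\Delta_q=\int\Delta_\theta\,q(\diff\theta)~,\qquad W_q=\int W_\theta\,q(\diff\theta)~.
\]
By a \emph{posterior} we mean a probability measure $q$, possibly depending on $S$, for which $\int|\Delta_\theta|\,q(\diff\theta)$, $W_q$ and $\KL(q\,\|\,p^0)$ are finite.

\begin{theorem}\label{thm:pb}
Let $x,y>0$. With probability at least $1-e^{-x}$, all posteriors $q$ satisfy
\begin{equation}\label{eq:pb1}
\Delta_q\le\sqrt{2(W_q+y)\pr{\KL(q\,\|\,p^0)+x+\tfrac12\ln(1+W_q/y)}}~.
\end{equation}
If the posterior $\ps$ is given by a probability kernel and $y\ge\E W_{\ps}$, then with probability at least $1-2^{1/3}e^{-x}$,
\begin{equation}\label{eq:pb2}
\Delta_{\ps}\le\sqrt{(W_{\ps}+y)\pr{2\KL(\ps\,\|\,p^0)+3x}}~.
\end{equation}
Both statements hold for the absolute value of the left-hand side, with the same probabilities, if $W_\theta$ is taken to be the larger of the proxies of $f_\theta$ and $-f_\theta$.
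\end{theorem}

For $\Wseq$, that larger proxy is still at most $V$. Theorem~\ref{thm:pb} therefore implies the Efron-Stein bounds in Theorems~1 and~3 of \citet{ks19}. For $\Wsym$, one may replace $W_\theta$ in \eqref{eq:pb1} and \eqref{eq:pb2} by the resampled ES estimate of $f_\theta$.

\subsection{Proof of Theorem~\ref{thm:pb}}
Let
\[
Z=\sqrt{\frac{2y}{\pi}}\int_0^\infty e^{-\lambda^2y/2}\int e^{\lambda\Delta_\theta-\lambda^2W_\theta/2}\,p^0(\diff\theta)\diff\lambda~.
\]
By \eqref{eq:main} and Tonelli's theorem, $\E Z\le1$. For a posterior $q$, put
\[
R_q=\frac{\Delta_q^2}{2(W_q+y)}-\KL(q\,\|\,p^0)~.
\]
If $\Delta_q\ge0$, the Donsker-Varadhan inequality gives
\begin{equation}\label{eq:mix}
Z\ge e^{-\KL(q\,\|\,p^0)}\sqrt{\frac{2y}{\pi}}\int_0^\infty e^{\lambda\Delta_q-\lambda^2(W_q+y)/2}\diff\lambda\ge\frac{e^{R_q}}{\sqrt{1+W_q/y}}~.
\end{equation}
In the last step we used that a Gaussian with nonnegative mean puts at least half of its mass on $[0,\infty)$. The event $\{Z\le e^x\}$ has probability at least $1-e^{-x}$, and on it \eqref{eq:mix} rearranges to \eqref{eq:pb1}. If $\Delta_q<0$, there is nothing to prove.

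For the second bound, \eqref{eq:mix} and H\"older's inequality give
\[
\E\br{\ind{\Delta_{\ps}\ge0}\,e^{2R_{\ps}/3}}\le\E\br{Z^{2/3}(1+W_{\ps}/y)^{1/3}}\le(\E Z)^{2/3}\pr{1+\E W_{\ps}/y}^{1/3}\le2^{1/3}~.
\]
Hence $\P(\Delta_{\ps}\ge0,\ R_{\ps}>3x/2)\le2^{1/3}e^{-x}$, which is \eqref{eq:pb2}.

With the larger of the two proxies, \eqref{eq:main} holds for all real $\lambda$. Defining $Z$ with the density $\sqrt{y/(2\pi)}\,e^{-\lambda^2y/2}$ on $\mathbb R$ then gives $Z\ge e^{R_q}/\sqrt{1+W_q/y}$ for both signs of $\Delta_q$, and the rest is unchanged. \qed

\medskip
The tail bounds of Theorem~\ref{thm:main} are the case where $\Theta$ is a single point. For the second one, take $y=\E W=\Var(f(S))$; the case of zero variance is trivial.

\begin{thebibliography}{99}
\small
\bibitem[Bercu and Touati(2008)]{bt08}
B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18:1848--1869, 2008.

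\bibitem[Bercu and Touati(2019)]{bt19}
B.~Bercu and T.~Touati. New insights on concentration inequalities for self-normalized martingales. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem[Bobkov and G\"otze(1999)]{bg99}
S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28, 1999.

\bibitem[Boucheron et~al.(2003)]{blm03}
S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.}, 31:1583--1614, 2003.

\bibitem[Chatterjee(2008)]{chatterjee08}
S.~Chatterjee. A new method of normal approximation. \emph{Ann. Probab.}, 36:1584--1610, 2008.

\bibitem[Chugg et~al.(2023)]{cwr23}
B.~Chugg, H.~Wang, and A.~Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[de~la Pe\~na et~al.(2009)]{pena09}
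V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.

\bibitem[de~la Pe\~na and Pang(2009)]{pp09}
V.~H. de~la Pe\~na and G.~Pang. Exponential inequalities for self-normalized processes with applications. \emph{Electron. Commun. Probab.}, 14, 2009.

\bibitem[Delyon(2009)]{delyon09}
B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 14:752--779, 2009.

\bibitem[Flynn et~al.(2022)]{flynn23}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters. PAC-Bayes bounds for bandit problems: A survey and experimental comparison. arXiv:2211.16110, 2022.

\bibitem[Freidling(2026)]{freidling26}
T.~Freidling. Randomization inference with concentration inequalities. arXiv:2609.18586, 2026.

\bibitem[Haddouche and Guedj(2023)]{hg23}
M.~Haddouche and B.~Guedj. PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales. \emph{Trans. Mach. Learn. Res.}, 2023.

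\bibitem[Howard et~al.(2020)]{howard20}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.}, 17:257--317, 2020.

\bibitem[Kuzborskij and Szepesv\'ari(2019)]{ks19}
I.~Kuzborskij and C.~Szepesv\'ari. Efron-Stein PAC-Bayesian inequalities. arXiv:1909.01931, 2019.

\bibitem[Marton(1996)]{marton96}
K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.}, 6:556--571, 1996.

\bibitem[Maurer(2006)]{maurer06}
A.~Maurer. Concentration inequalities for functions of independent variables. \emph{Random Structures Algorithms}, 29:121--138, 2006.

\bibitem[Otto and Villani(2000)]{ov00}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173:361--400, 2000.

\bibitem[Panchenko(2003)]{panchenko03}
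D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.}, 31:2068--2081, 2003.

\bibitem[Samson(2007)]{samson07}
P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43:321--338, 2007.
\end{thebibliography}

\appendix
\section{Proofs for the concentration inequalities}\label{app:conc}

\paragraph{Lemma~\ref{lem:scalar} (restated).}
\emph{If $Y,Y'$ are i.i.d.\ and centered, with values in a compact subset of $(-1,\infty)$, then $\E[(Y-Y')_+^2/(1+Y)]\le\E[Y^2/(1+Y_+)]$.}

\begin{proof}
Put $a=Y_+$, $b=Y_-$ and $c=a^2/(1+a)$, and define $a',b',c'$ from $Y'$ in the same way. Let
\[
m=\E a=\E b~,\qquad\beta=\E b^2~,\qquad\gamma=\E c~,\qquad G(t)=\E(t-Y')_+^2~.
\]
We have $\E G(Y)=\E Y^2$, together with
\[
\frac1{1+Y}=1-\frac a{1+a}+\frac b{1-b}~,\qquad\frac{Y^2}{1+Y_+}=Y^2-\frac{a^3}{1+a}~.
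\]
So the right-hand side of the claim minus its left-hand side equals
\begin{equation}\label{eq:diff}
\E\br{\frac a{1+a}\pr{G(a)-a^2}}-\E\br{\frac b{1-b}\,G(-b)}~.
\end{equation}
For $t\ge0$ we have $G(t)=\E(t-Y')^2-\E(a'-t)_+^2$, and hence
\[
G(t)-t^2=\beta+\E\br{a'^2-(a'-t)_+^2}\ge\beta+t\E\br{a'\,\ind{a'\ge t}}~.
\]
Since $a/(1+a)=a-c$ and $a'\ge c'$, the first expectation in \eqref{eq:diff} is at least
\[
(m-\gamma)\beta+\E\br{cc'\,\ind{a'\ge a}}\ge(m-\gamma)\beta+\gamma^2/2~,
\]
where the last step uses exchangeability.

For $t\in[0,1)$, the bound $b'\le1$ gives $(b'-t)_+\le(1-t)b'$. Thus $G(-t)=\E(b'-t)_+^2\le(1-t)^2\beta$, and the second expectation in \eqref{eq:diff} is at most $\beta\E[b(1-b)]=(m-\beta)\beta$.

Altogether, \eqref{eq:diff} is at least $\beta^2-\beta\gamma+\gamma^2/2=(\beta-\gamma/2)^2+\gamma^2/4\ge0$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:compare}.}
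(a) We have $\E v_{k,A}=\E\sigma^2_{k,A}=\E D_{k,A}^2$. Along any fixed order, the increments are orthogonal and sum to $\Delta$.

(b) By independence,
\begin{equation}\label{eq:cond}
D_{k,A}-D'_{k,A}=\E\br{f(S)-f(S^{(k)})\,\middle|\,X_{A+k},X_k'}~.
\end{equation}
Hence Jensen's inequality gives
\[
\max\{v_{k,A},\sigma^2_{k,A}\}\le D_{k,A}^2+\sigma^2_{k,A}=\E\br{(D_{k,A}-D'_{k,A})^2\,\middle|\,S}\le\E\br{(f(S)-f(S^{(k)}))^2\,\middle|\,X_{A+k}}~.
\]
Sum over $k$ with $A=[k-1]$ for the first claim. For the second, take $A=A_k$ and note that the times $U_k$ induce a uniformly random order.

(c) Let $e_k=\E[(f(S)-f(S^{(k)}))_+^2\mid S]$, so that $\VES=\sum_ke_k$. By \eqref{eq:cond} and convexity of $s\mapsto s_+^2$, we have $v_{k,A}\le(e_k)_{A+k}$. Conditioning on $X_A$ gives $\sigma^2_{k,A}\le(e_k)_A$. Given $U_k=\rho$, the set $A_k$ contains each $j\ne k$ independently with probability $\rho$, so
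\[
\E_U\br{\rho\,(e_k)_{A_k+k}+(1-\rho)(e_k)_{A_k}\,\middle|\,U_k=\rho}=T_\rho e_k~.
\]
Integrate over $\rho$ and sum over $k$. \qed

\section{Proofs for applications}\label{app:appl}
\subsection{The Exponential Efron-Stein Inequality}
\begin{cor}\label{cor:es}
Let $f(S)$ be square-integrable, and let $\lambda,s>0$ satisfy $r=\lambda^2/s\le1$. Then
\[
\ln\E e^{\lambda\Delta}\le\pr{1-\sqrt{1-r}}\ln\E e^{s\VES}~.
\]
\end{cor}
\begin{proof}
We may assume that $\Lambda=\ln\E e^{s\VES}$ is finite. Let $h$ be a test density and let $A\subseteq[n]$. By the Donsker-Varadhan inequality, \eqref{eq:chain} and \eqref{eq:mono},
\begin{align*}
s\E[h\,(\VES)_A]=s\E[h_A\VES]&\le\Lambda+\Ent(h_A)\\
&=\Lambda+\sum_{k\in A}I_k(\eta,A\cap[k-1])\le\Lambda+\sum_{k\in A}I_k(\eta,[k-1])~.
\end{align*}
In the average that defines $\Vbar$, each index belongs to $A$ with probability $1/2$. Hence $s\E[h\Vbar]\le\Lambda+\frac12\Ent(h)$.

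Let $\alpha=(1+\sqrt{1-r})/2$, so that $r=4\alpha(1-\alpha)$. Applying \eqref{eq:goal} to $\lambda f/\alpha$ and using $\Wsym\le\Vbar$, we get
\[
\E[h\lambda\Delta]\le\alpha\Ent(h)+\frac{\lambda^2}{2\alpha}\E[h\Vbar]\le\pr{\alpha+\frac r{4\alpha}}\Ent(h)+\frac r{2\alpha}\Lambda=\Ent(h)+\pr{1-\sqrt{1-r}}\Lambda~.
\]
Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

For a single Bernoulli variable with mean $1/2$, we have $\E\VES=\Var(f(S))$. Letting $\lambda\to0$ with $r$ fixed then shows that the coefficient must be at least $r/2$. Ours is $r/2+O(r^2)$.

\subsection{Generalization Bounds for Partly Randomized Predictors}
Let the $X_k$ be i.i.d.\ and let $\mathcal T$ be a finite set. Let $\ell:\Theta\times\mathcal T\times\mathcal Z_1\to[0,\infty)$ be a measurable loss whose second moments $m(\theta,t)=\E[\ell(\theta,t,X_1)^2]$ are finite. Define
\[
f_\theta(S)=\max_{t\in\mathcal T}\pr{\E[\ell(\theta,t,X_1')]-\frac1n\sum_{k=1}^n\ell(\theta,t,X_k)}~,
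\]
and let $t_\theta(S)$ be the first maximizer in a fixed ordering of $\mathcal T$.

\begin{cor}\label{cor:gen}
Let $m_q=\int\E[m(\theta,t_\theta(\tilde S))\mid S]\,q(\diff\theta)$. For $x,y>0$, with probability at least $1-e^{-x}$, all posteriors $q$ satisfy
\[
\int\big(f_\theta(S)-\E[f_\theta(S)]\big)\,q(\diff\theta)\le\sqrt{\frac{2(m_q+y)}n\pr{\KL(q\,\|\,p^0)+x+\tfrac12\ln(1+m_q/y)}}~.
\]
\end{cor}
\begin{proof}
Using $t_\theta(S)$ as a candidate in the maximum for $S^{(k)}$, and $\ell\ge0$, we get
\[
f_\theta(S)-f_\theta(S^{(k)})\le\ell(\theta,t_\theta(S),X_k')/n~.
\]
So the one-sided ES estimate of $f_\theta$ is at most $m(\theta,t_\theta(S))/n$, and Proposition~\ref{prop:compare}(c) gives $\Wsym_q\le m_q/n$. Apply \eqref{eq:pb1} with $y/n$ in place of $y$.
\end{proof}

\section{Other Proofs}\label{app:other}
\paragraph{Proof of Proposition~\ref{prop:opt}.}
(a) We may assume $\E B<\infty$. With $Y_\lambda=\lambda\Delta-\lambda^2B/2$, \eqref{eq:canon} gives
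\[
\E\br{\lambda^{-2}(e^{Y_\lambda}-1-Y_\lambda)}\le\E B/2~.
\]
The integrand is nonnegative and tends to $\Delta^2/2$ as $\lambda\to0$, so Fatou's lemma gives $\E B\ge\E\Delta^2$. The second claim follows from Proposition~\ref{prop:compare}(a).

(b) Suppose that \eqref{eq:false} holds; we may take $C\ge1$. Fix $p\in(0,1/2)$ and let $n\ge1/p$. Let the $X_k$ be Bernoulli with mean $p$, let $\bar X$ be their average, and set $f=\ln\max\{\bar X,2p\}$.

A replacement decreases $f$ only if $\bar X>2p$ and a one turns into a zero. The decrease is then at most $\ln(\bar X/(\bar X-1/n))\le2/(n\bar X)$. Since there are $n\bar X$ ones,
\[
n\VES\le\frac{4\,\ind{\bar X>2p}}{\max\{\bar X,p\}}~.
\]
Let $n\to\infty$. By the law of large numbers, $n\E\VES\to0$, which disposes of any atom of $\mu$ at zero. At the all-ones sample $\mathbf 1$, the average of the resampled data with retention probability $\rho$ converges in probability to $\rho+(1-\rho)p\ge\max\{\rho,p\}$. By bounded convergence,
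\[
\Delta(\mathbf 1)\to\ln\frac1{2p}~,\qquad\limsup_{n\to\infty}nB_\mu(\mathbf 1)\le4K(p)~,\quad\text{where }K(p)=\int_{(0,1]}\frac{\mu(\diff\rho)}{\max\{\rho,p\}}~.
\]
Take $x=n\ln(1/p)+\ln(2C)$. Then $Ce^{-x}<p^n=\P(S=\mathbf 1)$, so \eqref{eq:false} forces $\Delta(\mathbf 1)\le C\sqrt{B_\mu(\mathbf 1)x}$. In the limit,
\[
\ln^2\frac1{2p}\le4C^2K(p)\ln\frac1p~.
\]
However, $K(p)=\mu((0,1])+\int_p^1\mu((0,r])\,r^{-2}\diff r=o(\ln(1/p))$ as $p\to0$. This is a contradiction. \qed

\paragraph{Proof of Proposition~\ref{prop:sep}.}
In each case the bound on $\Wsym$ follows from a bound on $\VES$ and Proposition~\ref{prop:compare}(c).

(a) We have $\VES=0$ if $N=0$, and $\VES\le N(\sqrt N-\sqrt{N-1})^2\le1$ otherwise. Fix any order. At the $j$th one in the sample, the Doob martingale increases by
\[
\pr{1-\frac1n}\E\br{\sqrt{j+R}-\sqrt{j-1+R}}\ge\frac12\E\frac1{2\sqrt{j+R}}\ge\frac1{4\sqrt{j+1}}~.
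\]
Here $R$ is the sum of the unrevealed coordinates, and we used Jensen's inequality with $\E R\le1$. Hence $[M]_+\ge\frac1{16}\sum_{j=1}^N\frac1{j+1}\ge\frac1{16}\ln(1+N/2)$.

(b) Let $X_k$ take each value in $[n]$ with probability $1/(4n^2)$, and the value $0$ otherwise. Let $f=\ind{\max_kX_k\text{ is odd}}$. Replacing $X_k$ can change $f$ only if $X_k$ is the unique maximum or $X_k'\ne0$. Therefore $\VES\le1+n\cdot\frac1{4n}=5/4$.

The sample $(1,2,\dots,n)$ has probability $(2n)^{-2n}$. At every step, the unrevealed coordinates are all zero with conditional probability at least $3/4$. So along this sample, $\E[f\mid X_1,\dots,X_k]$ is at most $1/4$ for even $k\ge0$ and at least $3/4$ for odd $k$. This gives at least $n/2$ upward increments of size at least $1/2$, and $[M]_+\ge n/8$.

(c) Let $X_1$ be Bernoulli with mean $p$ and let $f=-X_1/\sqrt p$. Then $\VES=\ind{X_1=0}$, while $V=(1-p)/p$ when $X_1=1$. \qed

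\end{document}
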